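\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mr}{\mathrm}
\newcommand{\supn}[1]{\|#1\|_{L_\infty}}
\newcommand{\sopt}{s_{\mr{opt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Super Resolution with Co-prime Arrays:\\ A Lagrange Interpolation Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantees of Tan, Eldar and Nehorai for direction of arrival (DOA) estimation with co-prime arrays by total variation minimization. They state that recovery from the exact covariance is perfect, and that with finitely many snapshots the error is, with high probability, at most a constant times the noise level times the squared super resolution factor. The existing proof rests on the dual certificates of Cand\`es and Fernandez-Granda. We give a short, self-contained proof that avoids these certificates. It uses the nonnegativity of source powers and one diagonally dominant $K\times K$ matrix, where $K$ is the number of sources. The two polynomials that we need are explicit combinations of squared Lagrange polynomials. We keep the separation $2/(MN)$, the quadratic rate and the minimization over complex measures. The constants are explicit, and the result holds for every array size and every noise level.
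\end{abstract}

\section{Introduction}
A co-prime array \cite{coprime,comusic} uses about $2M+N$ sensors to observe all covariance lags from $-MN$ to $MN$. These lags are the Fourier coefficients, up to the cut-off $f_c=MN$, of a measure with one spike per source. Tan, Eldar and Nehorai \cite{TEN} proposed to estimate this measure by total variation minimization, and gave two guarantees. Their Theorem III.1 is exact recovery from the true covariance. Their Theorem III.2, the deeper of the two, concerns $T$ snapshots and a data tolerance $\epsilon$. It bounds the error at any higher cut-off $f_h$ by $C_0(f_h/f_c)^2\epsilon$, outside an event whose probability is exponentially small in $T$.

In \cite{TEN} both results are deduced from the theory of Cand\`es and Fernandez-Granda \cite{SuperRes,SuperNoise}. That theory interpolates signs by shifts of the squared Fej\'er kernel and of its derivative. This requires a $2K\times2K$ block system, bounds on sums of kernel derivatives up to order three, and numerical estimates near the sources and far from them \cite{SuperRes}. The noisy case adds a second certificate and bounds on local moments of the error at two scales \cite{SuperNoise}.

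The weights in the array problem are powers, and so they are nonnegative. It is well known that this makes exact recovery easy \cite{Fuchs,dCG}; see \cite{DaCostaChi} for sparse arrays. The noisy case is harder. Morgenshtern and Cand\`es \cite{MC} proved stability on a grid from a nonnegative polynomial with prescribed zeros. Morgenshtern \cite{Morg} reached arbitrarily fine grids with three polynomials. Both papers allow clustered sources, but both build on the construction in \cite{SuperRes}. The Chebyshev system approach of \cite{Eftekhari} gives stability in other error measures. Another available certificate is the null spectrum of MUSIC \cite{music}, as observed in \cite{KPRO}. Its growth near a source has been estimated through Vandermonde matrices with nearly colliding nodes \cite{CHKW}, and through a detailed landscape analysis under a larger separation \cite{FLL}.

Here we add to the null spectrum a term that has the required growth by construction, so that the growth of the null spectrum itself never has to be estimated. The added term is made of squared Lagrange polynomials of degree at most $f_c/3$. The same squares give a Hermite interpolant of any test function, and this replaces the analysis of local moments. Separation enters once, in a row sum of a Gram matrix.

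Several ingredients are borrowed. Combining a quadratically growing certificate with first order matching at the sources is the plan of \cite{SuperNoise}, and nonnegativity is used as in \cite{MC,Morg}. Gershgorin bounds for trigonometric kernel matrices appear in Kunis and Potts \cite{KP}. Our interpolant is a variant of the classical Hermite--Fej\'er formula \cite[Ch.~XIV]{Szego}. Spending part of the bandwidth on a factor that inserts one more zero is in the spirit of Haraux \cite{Haraux}. Our contribution is the certificate \eqref{eq:q} and the short proof that it allows. We do not reprove the results of \cite{SuperRes,SuperNoise} for complex weights, which cannot occur in the array model.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the two guarantees. Section \ref{sec:ext} treats sources that are not separated, and Section \ref{sec:end} concludes. A standard tail bound is proved in the Appendix.

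Bold letters denote vectors and matrices, $\bs A^*$ is the conjugate transpose, and $\mr j=\sqrt{-1}$. Functions and measures live on the circle $\mathbb R/\mathbb Z$, and $\|\mu\|_{\mr{TV}}$ is the total mass of $|\mu|$. A \emph{polynomial} of degree at most $D$ is a linear combination of $e^{\mr j2\pi n\tau}$, $|n|\le D$. For such a polynomial $u$, Bernstein's inequality \cite[Ch.~X]{Zygmund} states that $\supn{u'}\le2\pi D\supn{u}$.

\section{The Co-prime Array Model}\label{sec:model}
Let $M$ and $N$ be co-prime, let $\lambda$ be the wavelength, and let $0<d\le\lambda/2$. The sensor positions $d_l$ are the numbers $Mad$, $0\le a\le N-1$, and $Nbd$, $0\le b\le2M-1$. There are $K$ sources in distinct directions $\theta_k\in[-\pi/2,\pi/2]$. When $d=\lambda/2$ we exclude $-\pi/2$, which has the same steering vector as $\pi/2$. Sensor $l$ records
\begin{equation*}
x_l(t)=\sum_{k=1}^K u_k(t)e^{\mr j2\pi(d_l/\lambda)\sin\theta_k}+w_l(t),\quad 1\le t\le T,
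\end{equation*}
where the variables $u_k(t)\sim\mathcal{CN}(0,\sigma_k^2)$ and $w_l(t)\sim\mathcal{CN}(0,\sigma^2)$ are all independent. As in the two theorems of \cite{TEN}, $\sigma^2$ is known. We write $P=\sigma^2+\sum_k\sigma_k^2$ and $f_c=MN$.

Every integer $n\in[0,f_c]$ has the form $Nb-Ma$ with $a,b$ as above: choose $a$ so that $N$ divides $n+Ma$, and note that $n+Ma<2MN$. Hence for each $|n|\le f_c$ we can fix sensors $i,l$ with $d_i-d_l=nd$, taking $i=l$ for $n=0$. The data vector $\bs r$ has entries
\begin{equation}\label{eq:r}
r(n)=e^{-\mr j2\pi nd/\lambda}\Big(\frac1T\sum_{t=1}^T x_i(t)\overline{x_l(t)}-\sigma^2\delta_{n0}\Big).
\end{equation}
The point $\tau_k=(d/\lambda)(1-\sin\theta_k)$ lies in $[0,1)$ and determines $\theta_k$. Put $\mathcal T=\{\tau_1,\dots,\tau_K\}$ and
\begin{equation}\label{eq:s}
s=\sum_{k=1}^Ks_k\delta_{\tau_k},\qquad s_k=\frac1T\sum_{t=1}^T|u_k(t)|^2\ge0.
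\end{equation}
Let $(\bs F\mu)(n)=\int e^{-\mr j2\pi n\tau}d\mu(\tau)$ for $|n|\le f_c$, and define the error vector by $\bs r=\bs Fs+\bs e$. The estimate $\sopt$ is any solution of
\begin{equation}\label{eq:opt}
\min_\mu\|\mu\|_{\mr{TV}}\quad\mr{s.t.}\quad\|\bs F\mu-\bs r\|_2\le\epsilon,
\end{equation}
where $\mu$ ranges over complex measures. A solution exists by weak-$*$ compactness.

\section{Exact and Robust Recovery of the Directions}\label{sec:main}
We begin with the exact covariance, where the argument is known \cite{Fuchs,dCG} and is included for completeness. We then turn to finitely many snapshots, which is our main subject.

\subsection{Recovery from the Exact Covariance}
Replace the averages in \eqref{eq:r} and \eqref{eq:s} by expectations. Then $s_k=\sigma_k^2$ and $\bs r=\bs Fs$.

\begin{theorem}\label{thm:exact}
If $K\le MN$ and $\bs r=\bs Fs$, then $s$ is the unique solution of \eqref{eq:opt} with $\epsilon=0$. The condition on $K$ holds in particular when
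\begin{equation}\label{eq:sinsep}
|\sin\theta_i-\sin\theta_k|\ge\frac{2\lambda}{MNd}\quad\text{for all }i\ne k.
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} A solution $\mu$ satisfies $\|\mu\|_{\mr{TV}}\le\|s\|_{\mr{TV}}=r(0)=\int d\mu$, which forces $\mu\ge0$. The polynomial
\begin{equation}\label{eq:q0}
q_0(\tau)=\prod_{k=1}^K\sin^2\pi(\tau-\tau_k)
\end{equation}
has degree $K\le f_c$, so $\int q_0\,d\mu=\int q_0\,ds=0$. Thus $\mu$ is supported on $\mathcal T$. The equations for $n=0,\dots,K-1$ form an invertible Vandermonde system for its weights, and so $\mu=s$. Under \eqref{eq:sinsep} the points $\tau_k\in[0,1)$ differ by at least $2/f_c$. Then $K<1+f_c/2$, and hence $K\le f_c$. $\square$

\smallskip
\noindent\textbf{Remark:}

\noindent This contains Theorem III.1 of \cite{TEN}. The count $MNd/\lambda$ given there is, up to an endpoint, the number of directions that fit under \eqref{eq:sinsep}.

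\subsection{Recovery from Finitely Many Snapshots}
In this subsection we assume the separation condition of \cite{SuperNoise},
\begin{equation}\label{eq:sep}
\mr{dist}(\tau_i,\tau_k)\ge2/f_c\quad\text{for all }i\ne k,
\end{equation}
with distance measured on the circle. Theorem III.2 of \cite{TEN} does not repeat this condition, but its proof invokes \cite{SuperNoise} and therefore needs it. Section \ref{sec:ext} shows that it cannot simply be dropped.

The randomness enters only through the following Chernoff bound, which is proved in the Appendix.

\begin{lemma}\label{lem:noise}
For $\epsilon>0$ let
\begin{equation}\label{eq:gamma}
y=\frac{\epsilon}{P\sqrt{8(2f_c+1)}},\qquad\gamma(\epsilon)=\frac{y^2}{4+2y},
\end{equation}
and let $\alpha=4(2f_c+1)$. Then $\Pr(\|\bs e\|_2>\epsilon)\le\alpha e^{-\gamma(\epsilon)T}$.
\end{lemma}

The rest of the argument is deterministic. Put $m=\max(1,\lfloor f_c/3\rfloor)$ and $\rho=m+1$, so that $f_c+1\le3\rho$ and $f_c\le5m$. We work with the Fej\'er kernel of degree $m$, scaled to have peak value one:
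\begin{equation*}
g(x)=\Big(\frac{\sin\pi\rho x}{\rho\sin\pi x}\Big)^2=\sum_{|n|\le m}g_ne^{\mr j2\pi nx},\quad g_n=\frac{\rho-|n|}{\rho^2}.
\end{equation*}
It satisfies $0\le g\le1$ and
\begin{equation}\label{eq:g}
1-g(x)\ge\begin{cases}\rho^2x^2,&|x|\le1/(2\rho),\\ 1/2,&1/(2\rho)\le|x|\le1/2.\end{cases}
\end{equation}
Indeed, in the first range $|\sin\pi nx|\ge2|nx|$ for $|n|\le m$, so
\begin{equation*}
1-g(x)=2\sum_ng_n\sin^2\pi nx\ge8x^2\sum_ng_nn^2=\tfrac43(\rho^2-1)x^2,
\end{equation*}
and $\rho\ge2$. In the second range $\rho|\sin\pi x|\ge\rho\sin\frac{\pi}{2\rho}\ge\sqrt2$.

The next lemma provides Lagrange polynomials for $\mathcal T$. It is the only place where \eqref{eq:sep} is used.

\begin{lemma}\label{lem:lagrange}
There are real polynomials $c_1,\dots,c_K$ of degree at most $\lfloor f_c/3\rfloor$, and $\Pi$ of degree at most $2\lfloor f_c/3\rfloor$, such that $c_k(\tau_i)=\delta_{ik}$, $\Pi(\tau_i)=1$, and everywhere on the circle
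\begin{equation}\label{eq:frame}
\tfrac12\Pi\le\sum_{k=1}^Kc_k^2\le4\Pi\le4.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} If $f_c\le2$, then $K=1$ and we take $c_1=\Pi=1$. Otherwise $m=\lfloor f_c/3\rfloor$. Let $\bs G$ be the real symmetric matrix with entries $g(\tau_i-\tau_k)$. Its diagonal entries equal one. Put $J=\lceil f_c/2\rceil\le3\rho/2$.

Fix $i$. Represent the differences $\tau_i-\tau_k$, $k\ne i$, in $[-1/2,1/2)$, and round each toward zero to a multiple of $1/J$. Since $1/J\le2/f_c$, the results are nonzero and distinct. Rounding does not increase $|\sin\pi x|$, so the classical cosecant sum gives
\begin{equation*}
\sum_{k\ne i}g(\tau_i-\tau_k)\le\frac1{\rho^2}\sum_{l=1}^{J-1}\frac1{\sin^2(\pi l/J)}=\frac{J^2-1}{3\rho^2}\le\frac34.
\end{equation*}
By Gershgorin's theorem the eigenvalues of $\bs G$ lie in $[1/4,7/4]$.

Consider the unit vector $\bs b(\tau)=(\sqrt{g_n}\,e^{\mr j2\pi n\tau})_{|n|\le m}$ and the matrix $\bs B=[\bs b(\tau_1),\dots,\bs b(\tau_K)]$. Then $\bs B^*\bs b(\tau)$ has entries $g(\tau-\tau_k)$, and $\bs B^*\bs B=\bs G$. Define
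\begin{equation*}
\bs c(\tau)=\bs G^{-1}\bs B^*\bs b(\tau),\qquad\Pi(\tau)=\bs c(\tau)^*\bs G\,\bs c(\tau).
\end{equation*}
The entries $c_k$ of $\bs c$ and the function $\Pi$ are real, and have the stated degrees and values on $\mathcal T$. Since $\bs B\bs c(\tau)$ is the orthogonal projection of $\bs b(\tau)$ onto the range of $\bs B$, we have $\Pi=\|\bs B\bs c\|_2^2\le1$. The eigenvalue bounds give $\frac14\|\bs c\|_2^2\le\Pi\le\frac74\|\bs c\|_2^2$, and \eqref{eq:frame} follows. $\square$

\smallskip
The function $1-\Pi$ is the MUSIC null spectrum of a tapered array. Our certificate is
\begin{equation}\label{eq:q}
q(\tau)=1-\Pi(\tau)+2\sum_{k=1}^Kc_k(\tau)^2\big(1-g(\tau-\tau_k)\big).
\end{equation}
Its degree is at most $2\lfloor f_c/3\rfloor+m\le f_c$. It vanishes on $\mathcal T$, and $0\le q\le1+7\Pi\le8$ by \eqref{eq:frame}. We now show that it controls the error of replacing a high frequency polynomial by a low frequency one.

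\begin{lemma}\label{lem:approx}
Let $f_h>f_c$ and $\Lambda=f_h/f_c$. For every polynomial $\varphi$ of degree at most $f_h$ with $\supn{\varphi}\le1$, there is a polynomial $p$ of degree at most $f_c$ such that
\begin{equation*}
\supn{p}\le40\Lambda\qquad\text{and}\qquad|\varphi-p|\le7300\Lambda^2q.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof:} Define
\begin{align*}
p(\tau)&=\sum_{k=1}^Kc_k(\tau)^2\big(\varphi(\tau_k)+\beta_k\sin2\pi m(\tau-\tau_k)\big),\\
\beta_k&=\frac{\varphi'(\tau_k)-2c_k'(\tau_k)\varphi(\tau_k)}{2\pi m}.
\end{align*}
Like $q$, it has degree at most $f_c$. At $\tau_i$ every term with $k\ne i$ has a double zero, while the $i$th term has value $\varphi(\tau_i)$ and derivative $\varphi'(\tau_i)$. So $\psi=\varphi-p$ and $\psi'$ vanish on $\mathcal T$.

By \eqref{eq:frame}, $|c_k|\le2$. Bernstein's inequality then gives $|\beta_k|\le f_h/m+4\le9\Lambda$, and hence $\supn{p}\le4(1+9\Lambda)\le40\Lambda$. Thus $\supn{\psi}\le41\Lambda$. Applying Bernstein's inequality to $\varphi$ and $p$ separately, and using $f_c\le3\rho$, we also get
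\begin{equation*}
\tfrac12\supn{\psi''}\le2\pi^2f_c^2(\Lambda^2+40\Lambda)\le738\pi^2\Lambda^2\rho^2.
\end{equation*}
Put $A=7300\Lambda^2\ge738\pi^2\Lambda^2$. For every $\tau$ and every $k$,
\begin{equation}\label{eq:two}
|\psi(\tau)|\le A\quad\text{and}\quad|\psi(\tau)|\le A\big(1-g(\tau-\tau_k)\big).
\end{equation}
The second bound follows from \eqref{eq:g}, by Taylor's formula at $\tau_k$ in the first range and by $\supn{\psi}\le A/2$ in the second.

Now add the inequalities \eqref{eq:two} with the nonnegative weights $1-\Pi(\tau)$ and $2c_k(\tau)^2$, $1\le k\le K$. By \eqref{eq:frame} the weights sum to at least one, and the right-hand sides add up to $Aq(\tau)$. Hence $|\psi|\le Aq$. $\square$

\smallskip
As in \cite{SuperNoise,TEN}, the error is measured through the Fej\'er kernel with an integer cut-off $f_h>f_c$,
\begin{equation*}
K_h(x)=\sum_{|n|\le f_h}\Big(1-\frac{|n|}{f_h+1}\Big)e^{\mr j2\pi nx},
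\end{equation*}
which is nonnegative and has integral one. (The series printed in \cite{TEN} is larger by the factor $1+1/f_h\le3/2$, which affects only the constant.) We can now prove Theorem III.2 of \cite{TEN}.

\begin{theorem}\label{thm:main}
Consider the co-prime array of Section \ref{sec:model} with $T$ snapshots and sources satisfying \eqref{eq:sep}. Let $\epsilon>0$. With probability at least $1-\alpha e^{-\gamma(\epsilon)T}$, every solution of \eqref{eq:opt} satisfies
\begin{equation}\label{eq:main}
\|K_h*(\sopt-s)\|_{L_1}\le C_0\frac{f_h^2}{M^2N^2}\,\epsilon
\end{equation}
for all $f_h>MN$. Here $C_0=1.2\times10^5$, $\alpha=4(2MN+1)$, and $\gamma$ is the positive increasing function in \eqref{eq:gamma}.
\end{theorem}

\noindent\textbf{Proof:} By Lemma \ref{lem:noise} it suffices to treat the event $\|\bs e\|_2\le\epsilon$. Put $\eta=\sopt-s$. Since $s$ is feasible, $\|\sopt\|_{\mr{TV}}\le\|s\|_{\mr{TV}}$ and $\|\bs F\eta\|_2\le2\epsilon$. By the Cauchy--Schwarz inequality and Parseval's identity, every polynomial $u$ of degree at most $f_c$ satisfies
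\begin{equation}\label{eq:low}
\Big|\int u\,d\eta\Big|\le2\epsilon\|u\|_{L_2}\le2\epsilon\supn{u}.
\end{equation}
Because $s\ge0$ and $q=0$ on $\mathcal T$, we have $8\|s\|_{\mr{TV}}=\int(8-q)\,ds$. Using $0\le8-q\le8$ and \eqref{eq:low}, we obtain
\begin{align}
\int q\,d|\sopt|&=8\|\sopt\|_{\mr{TV}}-\int(8-q)\,d|\sopt|\notag\\
&\le-\mr{Re}\int(8-q)\,d\eta\le16\epsilon.\label{eq:loc}
\end{align}

Choose a measurable $v$ with $|v|=1$ and $v\cdot(K_h*\eta)=|K_h*\eta|$, and set $\varphi(\tau)=\int v(x)K_h(x-\tau)\,dx$. This is a polynomial of degree at most $f_h$ with $\supn{\varphi}\le1$, and $\|K_h*\eta\|_{L_1}=\int\varphi\,d\eta$. Take $p$ from Lemma \ref{lem:approx}, so that $|\varphi-p|\le Aq$ with $A=7300\Lambda^2$. Since $\varphi-p$ vanishes on $\mathcal T$, \eqref{eq:low} and \eqref{eq:loc} give
\begin{align}
\|K_h*\eta\|_{L_1}&=\int p\,d\eta+\int(\varphi-p)\,d\sopt\notag\\
&\le\big(2\supn{p}+16A\big)\epsilon.\label{eq:last}
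\end{align}
The right-hand side is at most $(80\Lambda+116800\Lambda^2)\epsilon\le C_0\Lambda^2\epsilon$. $\square$

\smallskip
\noindent\textbf{Remark:}

\noindent The analysis in \cite{TEN} takes equal source powers and $\epsilon\le16\sqrt{2MN+1}\,\sigma^2$. The certificate of \cite{SuperRes} is constructed for $f_c\ge128$. None of these restrictions is needed here. We have not tried to optimize $C_0$.

\section{Extension: Sources Without Separation}\label{sec:ext}
Some hypothesis on $\mathcal T$ is necessary for \eqref{eq:main}. Let $d=\lambda/2$, and place $K=2MN$ sources of unit power at $\tau_k=a+(k-1)/K$, where $a=0$ or $a=1/(2K)$. Every lag of the array is smaller than $K$ in absolute value. The snapshots therefore have the same covariance, and hence the same law, for both values of $a$. However, the $K$th Fourier coefficient of $s$ tends to $K$ in one case and to $-K$ in the other as $T\to\infty$. With $f_h=K$, inequality \eqref{eq:main} puts the $K$th coefficient of $\sopt$ within $4(K+1)C_0\epsilon$ of that of $s$. For small $\epsilon$ this cannot hold in both cases with probability tending to one.

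If the constant may depend on the directions, then a bound on the number of sources is enough.

\begin{theorem}\label{thm:ext}
Theorem \ref{thm:main} remains true with \eqref{eq:sep} replaced by $K\le MN$, and with a constant $C_0$ that depends only on $\mathcal T$ and $MN$.
\end{theorem}

\noindent\textbf{Proof:} Replace $q$ by $q_0$ from \eqref{eq:q0}. Its zeros are exactly double, so $q_0(\tau)\ge\kappa_1\mr{dist}(\tau,\mathcal T)^2$ for some $\kappa_1>0$. Given $\varphi$, ordinary Hermite interpolation in the variable $e^{\mr j2\pi\tau}$ yields a unique $p$ with frequencies $-K,\dots,K-1$ that matches $\varphi$ and $\varphi'$ on $\mathcal T$. It depends linearly on these data, which are at most $2\pi f_h$ in modulus. So $\supn{p}$ and $\supn{p''}$ are at most $\kappa_2f_h$. Here $\kappa_1$ and $\kappa_2$ depend only on $\mathcal T$. Taylor's formula at the nearest source gives $|\varphi-p|\le Aq_0$ with $A=(4\pi^2+\kappa_2)f_h^2/(2\kappa_1)$. Lemma \ref{lem:noise} and the steps \eqref{eq:low}--\eqref{eq:last} now apply unchanged. $\square$

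\smallskip
This covers in particular all directions that satisfy \eqref{eq:sinsep} but not \eqref{eq:sep}, a situation that arises only for two sources near opposite endfire directions.

\section{Conclusions and Future Work}\label{sec:end}
We have proved the recovery guarantees of \cite{TEN} without the general theory of super resolution. One row sum gives Lagrange polynomials of a third of the available degree, and their squares give both the certificate and the interpolant. It would be useful to reduce $C_0$, and to adapt the argument to the variant of \eqref{eq:opt} in \cite{TEN} that also estimates the noise power.

\appendix
\noindent\textbf{Proof of Lemma \ref{lem:noise}:}

Fix $n$ and its sensor pair $i,l$. Then $e(n)$ is the average of $T$ independent copies of the mean zero variable
\begin{equation*}
Y=e^{-\mr j2\pi nd/\lambda}\big(x_i\overline{x_l}-\sigma^2\delta_{n0}\big)-\sum_{k=1}^K|u_k|^2e^{-\mr j2\pi n\tau_k}.
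\end{equation*}
We have $|Y|\le\frac12|x_i|^2+\frac12|x_l|^2+\sigma^2+\sum_k|u_k|^2$, and $x_i,x_l\sim\mathcal{CN}(0,P)$. A variable $z\sim\mathcal{CN}(0,V)$ has moments $E|z|^{2\nu}=\nu!\,V^\nu$. Minkowski's inequality therefore gives $E|Y|^\nu\le\nu!\,(2P)^\nu$ for all integers $\nu\ge1$.

Let $Z$ be any of the four variables $\pm\mr{Re}\,Y/(2P)$ and $\pm\mr{Im}\,Y/(2P)$. For $0<\xi<1$,
\begin{equation*}
Ee^{\xi Z}\le1+\sum_{\nu\ge2}\xi^\nu\le\exp\frac{\xi^2}{1-\xi}.
\end{equation*}
Take $\xi=y/(2+y)$. By Markov's inequality, the average of $T$ independent copies of $Z$ exceeds $y$ with probability at most
\begin{equation*}
\exp\Big(-T\Big(\xi y-\frac{\xi^2}{1-\xi}\Big)\Big)=e^{-\gamma(\epsilon)T}.
\end{equation*}
There are $\alpha=4(2f_c+1)$ such averages in all. If none of them exceeds $y$, then $\|\bs e\|_2^2\le2(2Py)^2(2f_c+1)=\epsilon^2$. $\square$

\begin{thebibliography}{99}
\bibitem{coprime} P.~P. Vaidyanathan and P.~Pal, ``Sparse sensing with co-prime samplers and arrays,'' \emph{IEEE Trans. Signal Process.}, vol.~59, pp.~573--586, 2011.
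\bibitem{comusic} P.~Pal and P.~P. Vaidyanathan, ``Coprime sampling and the MUSIC algorithm,'' in \emph{Proc. IEEE DSP/SPE Workshop}, 2011.
\bibitem{TEN} Z.~Tan, Y.~C. Eldar, and A.~Nehorai, ``Direction of arrival estimation using co-prime arrays: A super resolution viewpoint,'' arXiv:1312.7793, 2013.
\bibitem{SuperRes} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, pp.~906--956, 2014.
\bibitem{SuperNoise} E.~J. Cand\`es and C.~Fernandez-Granda, ``Super-resolution from noisy data,'' \emph{J. Fourier Anal. Appl.}, vol.~19, pp.~1229--1254, 2013.
\bibitem{Fuchs} J.-J. Fuchs, ``Sparsity and uniqueness for some specific under-determined linear systems,'' in \emph{Proc. IEEE ICASSP}, 2005.
\bibitem{dCG} Y.~de Castro and F.~Gamboa, ``Exact reconstruction using Beurling minimal extrapolation,'' \emph{J. Math. Anal. Appl.}, vol.~395, pp.~336--354, 2012.
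\bibitem{DaCostaChi} M.~Ferreira Da Costa and Y.~Chi, ``Compressed super-resolution of positive sources,'' arXiv:2010.10461, 2020.
\bibitem{MC} V.~I. Morgenshtern and E.~J. Cand\`es, ``Super-resolution of positive sources: The discrete setup,'' arXiv:1504.00717, 2015.
\bibitem{Morg} V.~I. Morgenshtern, ``Super-resolution of positive sources on an arbitrarily fine grid,'' arXiv:2005.06756, 2020.
\bibitem{Eftekhari} A.~Eftekhari, J.~Tanner, A.~Thompson, B.~Toader, and H.~Tyagi, ``Sparse non-negative super-resolution -- simplified and stabilised,'' arXiv:1804.01490, 2018.
\bibitem{music} R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol.~34, pp.~276--280, 1986.
\bibitem{KPRO} S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe, ``A multivariate generalization of Prony's method,'' arXiv:1506.00450, 2015.
\bibitem{CHKW} P.~Catala, M.~Hockmann, S.~Kunis, and M.~Wageringel, ``Approximation and interpolation of singular measures by trigonometric polynomials,'' arXiv:2203.10531, 2022.
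\bibitem{FLL} A.~Fannjiang, W.~Li, and W.~Liao, ``Optimality of Gradient-MUSIC for spectral estimation,'' arXiv:2504.06842, 2025.
\bibitem{KP} S.~Kunis and D.~Potts, ``Stability results for scattered data interpolation by trigonometric polynomials,'' \emph{SIAM J. Sci. Comput.}, vol.~29, pp.~1403--1419, 2007.
\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{Haraux} A.~Haraux, ``S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire,'' \emph{J. Math. Pures Appl.}, vol.~68, pp.~457--465, 1989.
\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed., vol.~II. Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
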